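# A short convergence proof for a derivative-free filter method, with the necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojkovska's derivative-free filter method for a system $F(x)=0$ was claimed to drive the residual to zero when a level set is bounded and infinitely many search directions satisfy length and angle conditions. We show that this claim is false as stated, and we give a short, self-contained proof of a corrected version. For continuously differentiable $F$, the residual norms always converge. Under the original assumptions, either their limit is zero or the iterates accumulate at a stationary point of $f=\frac12\|F\|^2$ that is not a solution. The original conclusion therefore holds, with a limit in place of a lower limit, if the level set contains no such point. If $f$ is twice continuously differentiable with bounded level sets, the absence of such points is also necessary for the conclusion to hold for all starting points and parameters.

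**Key words.** nonlinear equations, derivative-free line search, multidimensional filter, global convergence, counterexample

**AMS subject classification.** 65H10, 90C56

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We are concerned with the system

$$F(x)=0 \tag{1}$$

and with its merit function and gradient

$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\nabla f(x)=F'(x)^TF(x), \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. Solutions of (1) are stationary points of $f$, but a stationary point at which $F'$ is singular need not be a solution.

A line search for (1) can dispense with derivatives if it tolerates a summable increase of the merit function, as in Li and Fukushima [6]. Diniz-Ehrhardt, Martínez and Raydan [2] combined such tolerances with random directions. For a related method without a filter, Birgin and Martínez [1, Theorem 3.1] obtain a stationary accumulation point. They impose a further condition on the Jacobian to obtain a solution [1, Corollaries 3.1 and 3.2].

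Filters, due to Fletcher and Leyffer [3], offer a second way to accept a trial point. The multidimensional filter of Gould, Leyffer and Toint [4] compares groups of equations separately, and their trust-region method converges to zeros of $F$ or to stationary points of the residual norm. Stojkovska [8], following Krejić, Lužanin and Stojkovska [5], joined a filter of this kind to a derivative-free line search.

The main result of [8], its Corollary 1, asserts under four assumptions that $\liminf_k\|F(x_k)\|=0$ and that all accumulation points solve (1). **It cannot be proved as stated, because it is false.** The proof of [8, Theorem 2] ends by inferring $F(x_k)\to0$ from $g(x_k)\to0$ along a subsequence, and Example 1 below shows that this gap cannot be closed. We prove the assertion under one added hypothesis: the stationary points of $f$ in the level set are solutions. Theorem 2 gives the precise sense in which this hypothesis is unavoidable.

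The argument in [8] runs through three theorems and a lemma, estimates products of the tolerances three times, and refers to [5] for the case of infinitely many filter steps. Here one inequality handles the filter, and one weighted merit value replaces all the product estimates. Two of the four assumptions turn out to be automatic, and no result of [5] or [8] is used.

The individual tools are known. Separation of filter entries is the idea used in [4]. Weighting by the tolerances is a standard device for almost monotone sequences, as in [7]. Passing to the limit in a rejected step is the classical Armijo argument, used without derivatives in [2] and [1, Lemma 3.2]. Our contribution is the shorter assembly of these tools, the correction, and the proof of its necessity.

Section 2 recalls the method. Section 3 contains the counterexample, the convergence proof, the converse, and the result for random directions.

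## 2 Filter algorithm

The definitions in this section are those of [8].

**Definition 1.** A *forcing function* is a map $\sigma:(0,\infty)\to(0,\infty)$ such that, for every positive sequence $\{t_i\}$,

(i) $\sigma(t_i)\to0$ implies $t_i\to0$;

(ii) $t_i\to0$ implies $\sigma(t_i)/t_i\to0$.

Fix a forcing function $\sigma$ and tolerances $\eta_k>0$ with $\eta=\sum_{k\ge0}\eta_k<\infty$. The line-search test for a step size $\alpha$ along $d_k$ is

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma(\alpha\|F(x_k)\|). \tag{3}$$

Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$. Let $\phi_j(x)$ be the norm of the block of $F(x)$ indexed by $I_j$, and put $\phi=(\phi_1,\dots,\phi_m)$. Then $\phi(x)$ has nonnegative components and $\|\phi(x)\|=\|F(x)\|$.

The filter $\mathcal F$ is a set of vectors in $\mathbb R^m$. Given a fixed $\gamma\in(0,1)$, a point $x^+$ is *acceptable* for $\mathcal F$ if

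$$\forall q\in\mathcal F\quad\exists j:\qquad \phi_j(x^+)<q_j-\gamma\max\{\|q\|,\|\phi(x^+)\|\}. \tag{4}$$

**Algorithm 1.**

*Step 0.* Choose $x_0$, an initial filter (possibly empty), and $0<\tau_1\le\tau_2<1$. Set $k=0$.

*Step 1.* Stop if $F(x_k)=0$. Otherwise choose $d_k$ and set $\alpha=1$.

*Step 2.* Put $x^+=x_k+\alpha d_k$.

- If (3) holds, go to Step 3. We call this a *line-search step*.
- If (3) fails and (4) holds, delete from $\mathcal F$ every $q$ with $q\ge\phi(x^+)$ componentwise, add $\phi(x^+)$, and go to Step 3. We call this a *filter step*.
- If both fail, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat Step 2.

*Step 3.* Set $\alpha_k=\alpha$ and $x_{k+1}=x^+$, increase $k$ by one, and return to Step 1.

The reduction rule covers both backtracking and safeguarded interpolation, the two options given in [8]. Step 2 ends after finitely many trials, because $\eta_kf(x_k)>0$ makes (3) true for all small $\alpha$. If the algorithm stops, it has solved (1), so we study infinite sequences.

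## 3 Convergence results

We keep the assumptions of [8] and their numbering.

**Assumption 1.** The vectors added to the filter have norm at most $C$, for some $C>0$.

With such a constant $C$, define the level set

$$\mathfrak L=\{x:\|F(x)\|\le e^{\eta/2}\max\{C,\|F(x_0)\|\}\}.$$

**Assumption 2.** The function $f$ has a lower bound on $\mathfrak L$.

**Assumption 3.** There are $0<\Delta_{\min}<\Delta_{\max}<\infty$, $\theta\in(0,1)$ and an infinite set $K\subset\mathbb N$ such that, for $k\in K$,

$$\Delta_{\min}\le\|d_k\|\le\Delta_{\max},\qquad \langle g(x_k),d_k\rangle\le-\theta\|g(x_k)\|\,\|d_k\|. \tag{5}$$

**Assumption 4.** The set $\mathfrak L$ is bounded.

These assumptions do not give the conclusion of [8, Corollary 1], even when (1) has a solution.

**Example 1.** Let $n=1$ and

$$F(x)=x^3-3x+3=1+(x-1)^2(x+2),$$

which has a zero in $(-3,-2)$. Start at $x_0=0$. Take $d_k=1$ if $x_k\le1$, and $d_k=-1$ otherwise. Since $\alpha\le1$, every trial point lies in $[0,2]$, where $1\le F\le5$.

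Assumption 1 holds with $C=5$, Assumption 2 holds because $f\ge0$, and Assumption 4 holds because $|F(x)|\to\infty$ as $|x|\to\infty$. On $[0,2]$, the gradient $g(x)=3(x^2-1)F(x)$ has the sign of $x-1$. Hence $g(x_k)d_k=-|g(x_k)|$, and Assumption 3 holds with $K=\mathbb N$.

Nevertheless $F(x_k)\ge1$ for all $k$, whatever the parameters, and no accumulation point is a solution. This also refutes Theorem 2 of [8]: by Lemma 3.1 below, this run has only finitely many filter steps.

We now turn to the convergence proof. Assumption 2 always holds, and the next lemma shows that the same is true of Assumption 1.

**Lemma 3.1.** *The vectors added to the filter by Algorithm 1 are bounded. If there are infinitely many, they tend to zero.*

*Proof.* Suppose that $u$ is added at some step and $v$ at a later one. An entry is deleted only in favour of one that is componentwise no larger. So when $v$ is tested, the filter contains some $q\le u$. By (4), there is a $j$ with $\gamma\|v\|<q_j-v_j\le u_j-v_j$. Since $v_j\ge0$,

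$$\gamma\|v\|<\min\{\|u\|,\ \|u-v\|\}.$$

Taking $u$ to be the first added vector proves boundedness. For any $\varepsilon>0$, the added vectors of norm at least $\varepsilon$ are more than $\gamma\varepsilon$ apart and lie in a bounded set, so there are only finitely many of them. ■

**Theorem 1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then $\{x_k\}\subset\mathfrak L$, and $\|F(x_k)\|$ converges to a finite limit $\rho$. If $\rho>0$ and Assumptions 3 and 4 hold, then $\{x_k\}$ has an accumulation point $\bar x\in\mathfrak L$ with $g(\bar x)=0$ and $\|F(\bar x)\|=\rho$.*

*Proof.* Write $r_k=\|F(x_k)\|$ and put

$$\lambda_k=\exp\Big(\sum_{j\ge k}\eta_j\Big),\qquad w_k=\lambda_kf(x_k).$$

Then $1\le\lambda_k\le e^\eta$, $\lambda_k\to1$ and $(1+\eta_k)\lambda_{k+1}\le\lambda_k$. Therefore

$$w_{k+1}\le\begin{cases}w_k-\sigma(\alpha_kr_k)&\text{at a line-search step,}\\[2pt] \tfrac12e^\eta\|v\|^2&\text{at a filter step that adds }v.\end{cases} \tag{6}$$

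By induction, $f(x_k)\le w_k\le\frac12e^\eta\max\{C,r_0\}^2$, so $x_k\in\mathfrak L$.

If there are infinitely many filter steps, (6) eventually bounds $w_k$ by $\frac12e^\eta\|v\|^2$, where $v$ is the vector added most recently. Then $w_k\to0$ by Lemma 3.1. Otherwise $w_k$ is eventually decreasing, so it converges, and $\sigma(\alpha_kr_k)\le w_k-w_{k+1}\to0$. In both cases $f(x_k)=w_k/\lambda_k$ converges, so $\rho$ exists.

Suppose that $\rho>0$. We are then in the second case, and Definition 1(i) gives $\alpha_k\to0$. For large $k$, the step $\alpha_k$ was therefore preceded by a trial step $\beta_k\le\alpha_k/\tau_1$ that failed (3). By the mean value theorem, there is $\xi_k\in(0,\beta_k)$ with

$$\langle g(x_k+\xi_kd_k),d_k\rangle=\frac{f(x_k+\beta_kd_k)-f(x_k)}{\beta_k}>-r_k\,\frac{\sigma(\beta_kr_k)}{\beta_kr_k}. \tag{7}$$

The right side tends to zero by Definition 1(ii). By Assumptions 3 and 4, $(x_k,d_k)\to(\bar x,\bar d)$ along a subsequence of $K$. Passing to the limit in (7) and (5) gives

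$$0\le\langle g(\bar x),\bar d\rangle\le-\theta\Delta_{\min}\|g(\bar x)\|.$$

Thus $g(\bar x)=0$. By continuity, $\bar x\in\mathfrak L$ and $\|F(\bar x)\|=\rho$. ■

The hypothesis missing from [8] can now be read off.

**Assumption 5.** If $x\in\mathfrak L$ and $g(x)=0$, then $F(x)=0$.

By (2), this holds if $F'$ is nonsingular at every point of $\mathfrak L$ that is not a solution. The corrected main theorem follows at once.

**Corollary 1.** *Under Assumptions 3–5, every infinite sequence generated by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|F(x_k)\|=0,$$

*and each of its accumulation points solves (1).*

*Proof.* Assumption 5 excludes $\rho>0$ in Theorem 1. The second assertion follows from the continuity of $F$. ■

The full limit matters here. The second assertion does not follow from a lower limit alone, although it is deduced that way in [8].

We next show that any stationary point which is not a solution can trap the method. We use the standing hypothesis of [8] that $f$ is twice continuously differentiable.

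**Theorem 2.** *Suppose that $f$ is twice continuously differentiable and that all sets $\{x:f(x)\le a\}$ are bounded. Fix the partition and $\gamma$. Then Assumptions 1, 2 and 4 hold for every run of Algorithm 1, and the following are equivalent:*

*(a) every stationary point of $f$ solves (1);*

*(b) for all starting points and all choices of the remaining parameters, every infinite run satisfying Assumption 3 has $\liminf_k\|F(x_k)\|=0$.*

*Proof.* The first assertion follows from Lemma 3.1 and the hypothesis on level sets. Corollary 1 shows that (a) implies (b).

For the converse, let $g(\bar x)=0$ and $r=\|F(\bar x)\|>0$. We construct a run that converges to $\bar x$. By continuity and Taylor's theorem, a sufficiently short vector $d\ne0$ satisfies

$$\|F(\bar x+sd)-F(\bar x)\|\le\frac{\gamma r}{4},\qquad |f(\bar x+sd)-f(\bar x)|\le s^2\qquad(|s|\le1). \tag{8}$$

In particular, $\|F\|\ge r/2$ on the segment $S=\{\bar x+sd:|s|\le1\}$. Put $c=32/r^2$ and $a_k=2^{-\lfloor k/2\rfloor}$. Start at $x_0=\bar x$ with an empty filter, reduce steps by halving, and take

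$$d_k=(-1)^kd,\qquad \sigma(t)=ct^2,\qquad \eta_0=c,\qquad \eta_k=4ca_k^2\quad(k\ge1).$$

The tolerances are summable. We claim that $\alpha_k=a_k$ for all $k$, so that

$$x_{2i}=\bar x,\qquad x_{2i+1}=\bar x+2^{-i}d. \tag{9}$$

For $k=0$ and $\alpha=1$, test (3) requires $f(\bar x+d)-f(\bar x)\le-16$, which contradicts (8). The empty filter accepts the point, so $x_1=\bar x+d$ and $\mathcal F=\{q\}$ with $q=\phi(x_1)$. This entry blocks every $y\in S$, because for all $j$

$$q_j-\phi_j(y)\le\|F(x_1)-F(y)\|\le\gamma r/2\le\gamma\|q\|.$$

Now let $k\ge1$, and suppose that the claim holds for all earlier steps. For $a_k\le\alpha\le1$, both $x_k$ and $x_k+\alpha d_k$ have the form $\bar x+sd$ with $|s|\le\alpha$. So the filter rejects the trial point, and by (8) the difference $D=f(x_k+\alpha d_k)-f(x_k)$ satisfies $|D|\le2\alpha^2$. Test (3) reads

$$D\le c\|F(x_k)\|^2(2a_k^2-\alpha^2),\qquad\text{where } c\|F(x_k)\|^2\ge8.$$

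For $\alpha\ge2a_k$, the right side is at most $-4\alpha^2$, so the test fails. For $\alpha=a_k$, it is at least $8\alpha^2$, so the test holds. Hence $\alpha_k=a_k$, which proves (9).

Since $g(x_{2i})=0$, Assumption 3 holds with $K$ the set of even indices. But $\|F(x_k)\|\to r>0$, so (b) fails. ■

Finally, we treat random directions by the repeated-trials argument of [2] and [8]. Let $\mathcal H_k$ denote the history of the run just before $d_k$ is drawn.

**Corollary 2.** *Suppose that Assumptions 4 and 5 hold almost surely. Suppose also that, for fixed $\Delta_{\min}$, $\Delta_{\max}$, $\theta$ and $p>0$, each $d_k$ satisfies (5) with conditional probability at least $p$ given $\mathcal H_k$. Then, with probability one, either Algorithm 1 stops at a solution, or $\|F(x_k)\|\to0$ and all accumulation points solve (1).*

*Proof.* By successive conditioning, the probability that iterations $N,\dots,N+l-1$ all take place and all violate (5) is at most $(1-p)^l$. Letting $l\to\infty$ and taking a union over $N$, we see that almost surely the run either stops or satisfies Assumption 3. Now apply Corollary 1. ■

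Directions drawn uniformly from the unit sphere, independently of the past, meet this condition. One may take $\theta=\frac12$ and let $p$ be the probability of the corresponding spherical cap.

The probability in [8, Corollary 2] has to be read conditionally. Independent directions with an unconditional bound do not suffice, even under Assumption 5. To see this, take $F(x)=x$ on $\mathbb R^2$, start at $x_0=(\sqrt2,0)$, and reduce steps by halving. Let $d_0$ be $-e_1$ or $e_2$, each with probability $\frac12$. For $k\ge1$, let $d_k$ be the deterministic vector $\pm e_1$ that points towards the origin in the run with $d_0=-e_1$. That run never stops, since its first coordinate stays irrational.

These directions are independent, and each satisfies (5) with probability at least $\frac12$. Yet when $d_0=e_2$, the second coordinate of $x_k$ equals $\alpha_0>0$ for all $k\ge1$.

## 4 Conclusions

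The main theorem of [8] is false under its stated assumptions. Those assumptions do imply that the residual tends to zero or that the iterates accumulate at a stationary point of $f$ which is not a solution. The proof needs only the separation of filter entries, the weighted estimate (6), and one application of the mean value theorem.

When the level set contains no such stationary point, the original conclusion holds with a full limit. For twice continuously differentiable $f$ with bounded level sets, no weaker condition on $F$ guarantees that conclusion for all starting points and parameters.
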